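# Trading inner nodes for outer weights in neural networks activated by ramp sigmoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Functions on a bounded set in $\mathbb R^d$, $d\ge2$, that have variation $V_f$ with respect to ellipsoids of at most the same volume are approximated in $L_2$ by two-hidden-layer ramp sigmoid nets. The nets may have any number $T_1$ of outer nodes, each fed by its own $T_2$ inner nodes, and the inner weights are unrestricted. For $T_2\ge Cd^{3/2}$ and $0<\epsilon\le1$, we show that the least $\Lambda$ for which outer weights of total size $\Lambda V_f$ always suffice for error $\epsilon V_f$ satisfies
$$\log(2+\Lambda)\asymp 1+d\log\Big(1+\Big(\frac{d}{T_2\epsilon}\Big)^4\Big),$$
with absolute constants. The indicator of a ball is extremal. With outer weights of total size $V_f$, the bound $V_f(T_1^{-1/2}+d/T_2^{1/4})$ of Cheang (2010) improves to a constant times $V_f(T_1^{-1/2}+d^{5/4}/T_2)$. For such weights and $T_2\ge d^{5/4}$, the second term is optimal however large $T_1$ is.

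## 1. Introduction

Let $\mathcal S\subset\mathbb R^d$, $d\ge2$, be a bounded set of positive Lebesgue measure $\mu(\mathcal S)$, and let $\|\cdot\|_2$ be the $L_2$ norm for the uniform probability measure on $\mathcal S$. The variation $V_f$ of a function $f$ is the least $V$ such that $f$ lies in the closed convex hull of the functions $\pm V\mathbb 1_E$, where $E$ runs over ellipsoids with $\mu(E)\le\mu(\mathcal S)$. We approximate $f$ by the nets
$$f_{T_1,T_2}(x)=\sum_{i=1}^{T_1}c_i\,\phi\Big(\sum_{j=1}^{T_2}\omega_{ij}\phi(a_{ij}\cdot x-b_{ij})-d_i\Big),\tag{1}$$
where $\phi(z)=\min(1,\max(0,z))$ is the ramp sigmoid. Ramps of other slopes give the same class of nets. We call the argument of an outer sigmoid a *$T_2$-term ramp sum*.

Extending work of Cheang and Barron [5] on step activations, Cheang [4] proved that for $T_2\ge Cd^2$ some net with $\sum|c_i|\le V_f$ satisfies
$$\|f-f_{T_1,T_2}\|_2\le CV_f\big(T_1^{-1/2}+d\,T_2^{-1/4}\big).\tag{2}$$
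The second term does not decrease with $T_1$. Yet the nets (1) are dense even for $T_2=1$, so this term can only be necessary because the outer weights are small. To see how far (2) can be improved, one has to find the outer weight that a given $T_2$ requires for a given error $\epsilon$. The answer is governed by
$$K=d\log\Big(1+\Big(\frac d{T_2\epsilon}\Big)^4\Big),\qquad 0<\epsilon\le1.\tag{3}$$

We show that for $T_2\ge Cd^{5/4}$, outer weights of total size $e^{CK}V_f$ give error $\epsilon V_f$. Conversely, let $T_2\ge d$. Then every net that approximates the indicator of a ball within $\epsilon$, on the concentric ball of twice the volume, has
$$\log\Big(2+\sum|c_i|\Big)\ge c\min(K,\epsilon^{-2}).$$
The two bounds match for all $\epsilon$ once $T_2\ge Cd^{3/2}$, which includes the range of (2). For example, at accuracy $d^{-1/2}$ a single outer node with $Cd^{7/4}$ inner nodes suffices for the ball. With $d^{3/2}$ inner nodes per outer node, the outer weights must have total size exponential in $d$.

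The key element of the lower bound is an estimate for oscillatory integrals over a level set of a ramp sum. Such a set is a union of polyhedra cut from the cells of one hyperplane arrangement. We deform each polyhedron into $\mathbb C^d$ along a vector field built from its logarithmic barrier. This damps the integrand outside an exceptional set, whose measure is exponentially small for every arrangement. For the upper bound we approximate $|x|^2$ by random ramp sums and extrapolate their error to zero.

Earlier work on this problem gives upper bounds. Artstein-Avidan et al. [1] reduce the $Cd^2/\epsilon^2$ half-spaces used in [5] for Hausdorff accuracy $\epsilon$ to $Cd\log(1/\epsilon)/\epsilon^2$. Eldan and Shamir [6] and Safran and Shamir [19] approximate $|x|^2$ one coordinate at a time, which is also our starting point. For the ball, [19] obtains width of order $d^2/\epsilon$, with a constant depending on the measure. The exponential lower bounds for radial functions in [3,6,18,19] concern one hidden layer. Safran [17] proves exponential lower bounds for deeper nets, using specially constructed targets and measures. Maiale [11] studies two-hidden-layer nets with bounded weights in all layers, in fixed dimension. We know of no earlier lower bound on the outer weights of the nets (1) for the ball.

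Several of our tools are classical. The upper bound uses dithered quantization [20], Richardson extrapolation, cut-offs made by repeated convolution [9], and the Radon representation of nets [10]. Bounding outer weights through correlations is the discriminator method of [8]. Contour deformations that respect the faces of a domain appear in [13,16]. The barrier metric comes from interior-point theory [15]. Lemma 4.1 is an estimate of Minami's type [12], and the covering by Macbeath regions in Lemma 4.2 follows [7].

Section 2 constructs the random approximation of $|x|^2$, and Section 3 uses it to approximate the ball. Section 4 treats the geometry of hyperplane arrangements, and Section 5 bounds the oscillatory integrals. The main results are in Section 6, and some consequences are in Section 7. Three standard facts are collected in the Appendix.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, while numbered constants are fixed. We normalize the ball as $B=\{x:|x|^2\le d\}$. Since $\log(1+az)\le a\log(1+z)$ for $a\ge1$, a constant factor in $T_2$ or $\epsilon$ changes $K$ by at most a constant factor.

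## 2. Approximation of the squared norm

Say that $p:\mathbb R\to\mathbb R$ has *at most $k$ pieces* if $\mathbb R$ splits into at most $k$ intervals such that $p$ is affine on each and constant on the unbounded ones. Jumps are allowed. Let $\mathcal A_k$ be the class of sets
$$\Big\{x:\sum_{j=1}^dp_j\big((Qx)_j\big)>0\Big\},$$
where $Q$ is orthogonal and each $p_j$ has at most $k$ pieces. A *$(k,\Lambda)$-mixture* is a function $\int\mathbb 1_{A_\xi}\,\nu(d\xi)$, where $A_\xi\in\mathcal A_k$ and $\nu$ is a signed measure of total variation at most $\Lambda$.

**Lemma 2.1.** *(a) If $A\in\mathcal A_k$ and $T\ge2kd$, there are $T$-term ramp sums $g^{(m)}$ such that, for almost every $x$, we have $\phi(g^{(m)}(x))=\mathbb 1_{\{g^{(m)}(x)>0\}}=\mathbb 1_A(x)$ for all large $m$.*

*(b) For integers $k,L\ge1$, every $(Lk,\Lambda)$-mixture is a $(k+2,L^d\Lambda)$-mixture.*

**Proof.** (a) For large $m$, replace $p_j$ by its chord on the interval of length $1/m$ centered at each breakpoint. The result is continuous and has fewer than $2k$ bounded pieces, so it is a constant plus a combination of $2k$ ramps. Sum over $j$ and multiply by $m$.

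(b) Divide the pieces of each $p_j$ into at most $L$ consecutive groups of at most $k$. This divides $\mathbb R^d$ into at most $L^d$ boxes. To intersect the set with one box, replace each $p_j$ by a large negative constant outside the chosen group. Since the $p_j$ are bounded, this shows that the intersection is in $\mathcal A_{k+2}$. $\square$

Fix $h>0$ with
$$\sigma:=h^2\sqrt d\le1/100,$$
and let $r$ be the power of two in $[2\sqrt d,4\sqrt d)$. Put $w(t)=1$ for $|t|\le1$, $w(t)=8^m$ for $1\le2^{m-1}<|t|\le2^m\le r$, and $w(t)=0$ for $|t|>r$. Then $w(t)\le1+8|t|^3$.

Let $\beta$ be the $1$-periodic function equal to $s^2-s+\frac16$ on $[0,1]$. It has mean zero and $|\beta|\le\frac16$. For $\lambda\in[1,2]$ and $U\in[0,1]$, write $\Delta=h\sqrt{\lambda w(t)}$ and define
$$p_{\lambda,U}(t)=\begin{cases}t^2-\Delta^2\beta(t/\Delta+U),&|t|\le r,\\ r^2,&|t|>r.\end{cases}$$
The quadratic terms cancel, so $p_{\lambda,U}$ is piecewise affine. Its pieces can be chosen so that $w$ is constant on each, and their number is at most
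$$2+\sum_{0\le m\le\log_2r}\big(2^{1-m/2}/h+4\big)\le C_1/h,$$
because $1/h\ge d^{1/4}$.

Let $Q$ be a uniformly random orthogonal matrix, and let $U_1,\dots,U_d$ be uniform on $[0,1]$, all independent. With $z=Qx$ and $y=d-|x|^2$, set
$$g_\lambda(x)=d-\sum_jp_{\lambda,U_j}(z_j),\qquad W=\frac1d\sum_jw(z_j)^2,\qquad N=h^2\sum_jw(z_j)\beta(U_j).$$

**Lemma 2.2.** *If $|x|>2\sqrt d$, then $g_\lambda(x)\le-2d$. If $|x|\le2\sqrt d$, then given $Q$ the variable $g_\lambda(x)$ is distributed as $y+\lambda N$. In that case, for all integers $n\ge1$,*
$$\mathbb E[N\mid Q]=0,\qquad\mathbb E\big[|N|^n\mid Q\big]\le(n\sigma^2W)^{n/2},\tag{4}$$
*and, for an absolute constant $C_2\ge1$,*
$$\mathbb P(W>C_2)\le C/d,\qquad\mathbb E\,e^{|N|/(100\sigma)}\le C.\tag{5}$$

**Proof.** If $|x|>2\sqrt d$, then $q=\sum_j\min(z_j^2,r^2)\ge4d$, and
$$|g_\lambda(x)-(d-q)|\le\tfrac13h^2(d+8rq)\le11\sigma q\le q/4.$$
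Hence $g_\lambda(x)\le-2d$.

Now let $|x|\le2\sqrt d$. The statement about the distribution holds because $\beta$ is periodic. Symmetrization and Khintchine's inequality give (4).

The vector $z$ is distributed as $|x|Z/|Z|$ with $Z$ standard normal. For integers $k_j\ge0$ with sum $k$, it follows that
$$\mathbb E\prod_jz_j^{2k_j}=\frac{|x|^{2k}}{\mathbb E|Z|^{2k}}\,\mathbb E\prod_jZ_j^{2k_j}\le\mathbb E\prod_j(2Z_j)^{2k_j}.\tag{6}$$
Thus the $z_j^6$ have bounded means and variances. Their covariances are nonpositive, since $\mathbb E|Z|^{12}\ge(\mathbb E|Z|^6)^2$. As $W\le2+128d^{-1}\sum z_j^6$, Chebyshev's inequality gives the first bound in (5).

Finally, let $b_j=w(z_j)/(600\sqrt d)$. Then $b_j\le1+z_j^2/18$ and $b_j^2\le C(1+z_j^6)/d$, so
$$\mathbb E\big[e^{\pm N/(100\sigma)}\mid Q\big]\le\prod_j\cosh b_j\le\prod_j\big(1+b_j^2e^{b_j}\big)\le\prod_j\Big(1+\frac Cde^{z_j^2/10}\Big).$$
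The last product is a power series in the $z_j^2$ with nonnegative coefficients. By (6), its mean is at most $(1+Cd^{-1}\mathbb Ee^{2Z_1^2/5})^d\le C$. $\square$

## 3. Approximation of the ball

The set $\{g_1>0\}$ locates the boundary of $B$ to within about $\sigma$ in the variable $y$. Signed mixtures do better.

**Lemma 3.1.** *There is an absolute constant $c_0\in(0,1/100]$ with the following property. If $\sigma=h^2\sqrt d\le c_0$ and $0<\tau\le h^{-2}$, then some $(C_1/h,\Lambda)$-mixture $F$ satisfies*
$$|F(x)-\mathbb 1_B(x)|\le\frac C{1+\tau|y|},\qquad x\in\mathbb R^d.\tag{7}$$
*Here $\Lambda=1$ if $\tau\sigma\le1$, and $\Lambda=\exp(C\tau^2\sigma^2)$ otherwise.*

**Proof.** If $\tau\sigma\le1$, take $F(x)=\mathbb P(g_1(x)>0)$. The error vanishes for $|x|>2\sqrt d$ and is at most $\mathbb P(|N|\ge|y|)$ elsewhere, so (5) gives (7).

Suppose $\tau\sigma>1$. Put
$$C_3=2\cdot10^4C_2,\qquad c_0=1/(4C_3),\qquad n=\lceil C_3\tau^2\sigma^2\rceil,\qquad\ell=n/\tau.$$
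Since $\tau\sigma\le\sqrt d$, we have
$$n\le2C_3d,\qquad\ell\le d/2,\qquad\sigma^2\le\ell/\tau,\qquad2C_2n\sigma^2\le(\ell/100)^2.\tag{8}$$

Let $\Theta$ be the distribution function of a sum of $n+2$ independent uniform variables, two on $[-\frac14,\frac14]$ and $n$ on $[-\frac1{2n},\frac1{2n}]$. It rises from $0$ to $1$ on $[-1,1]$. Placing each derivative on a different convolution factor gives $|\Theta''|\le16$ and $|\Theta^{(j)}|\le(2n)^j$ for $j\le n$.

Let $\Gamma$ be the distribution function of the Fejér density $\frac1{2\pi}\int_{-1}^1(1-|\xi|)e^{is\xi}d\xi$. All its derivatives are bounded by $1$, and $|\Gamma(s)-\mathbb 1_{\{s\ge0\}}|\le C/(1+|s|)$. Define
$$R(s)=\big[\Theta(s/\ell+2)-\Theta(s/\ell-2)\big]\big[\Gamma(\tau s)-\Theta(s/\ell)\big].$$
The first factor lies in $[0,1]$, equals $1$ on $[-\ell,\ell]$, and vanishes outside $[-3\ell,3\ell]$. Hence $|R|\le1$ and
$$|R^{(j)}|\le2(4\tau)^j\quad(j\le n),\qquad\big|\Theta(s/\ell)+R(s)-\mathbb 1_{\{s\ge0\}}\big|\le\frac C{1+\tau|s|}.\tag{9}$$

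Take the nodes $\lambda_l=1+l/n$, $1\le l\le n$, and let $\alpha_l=\prod_{j\ne l}\lambda_j/(\lambda_j-\lambda_l)$ be the Lagrange weights for evaluation at $0$. Then
$$\sum_l|\alpha_l|\le\sum_l\frac{(2n)^{n-1}}{(l-1)!\,(n-l)!}\le(4e)^n.$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Our approximation is
$$F(x)=\mathbb E\Big[\Theta\big(g_1(x)/\ell\big)+\chi(W/C_2)\sum_l\alpha_lR\big(g_{\lambda_l}(x)\big)\Big].\tag{10}$$

*The size of the mixture.* All sets $\{\xi_1g_\lambda+\xi_2W>s\}$ belong to $\mathcal A_{C_1/h}$. The first term in (10) is an average of their indicators. Also
$$\chi(W/C_2)R(g_\lambda)=\Phi(g_\lambda/\ell,W/C_2,0),\qquad\Phi(\zeta)=R(\ell\zeta_1)\chi(\zeta_2)\chi(\zeta_3),$$
and $\|\Phi\|_{C^3}\le Cn^3$ by (9). By Lemma A.2, $F$ is a mixture of total variation at most $1+Cn^3(4e)^n\le\exp(C\tau^2\sigma^2)$.

*The error.* For $|x|>2\sqrt d$ we have $g_\lambda(x)\le-2d<-3\ell$, so $F(x)=0$. For other $x$, Lemma 2.2 gives $F(x)-\Theta(y/\ell)-R(y)=I_1+I_2+I_3$, where
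$$I_1=\mathbb E\,\Theta\big((y+N)/\ell\big)-\Theta(y/\ell),\qquad I_2=R(y)\,\mathbb E\big[\chi(W/C_2)-1\big],$$
$$I_3=\mathbb E\Big[\chi(W/C_2)\Big(\sum_l\alpha_lR(y+\lambda_lN)-R(y)\Big)\Big].$$
By (9) and $\tau\ell\ge1$, it suffices to bound each term by $C/(\tau(\ell+|y|))$.

We have $\mathbb EN=0$ and $\mathbb EN^2\le C\sigma^2$, so Taylor's formula gives $|I_1|\le C\sigma^2/\ell^2$. For $|y|\ge2\ell$ we also have $|I_1|\le\mathbb P(|N|\ge|y|/2)\le C\sigma^2/y^2$. These bounds suffice because $\sigma^2\le\ell/\tau$.

The term $I_2$ vanishes for $|y|>3\ell$. Otherwise (5) and (8) give $|I_2|\le C/d\le C/(\tau\ell)$.

In $I_3$ only rotations with $W\le2C_2$ contribute, and for these $\mathbb E[|N|^n\mid Q]\le(\ell/100)^n$ by (4) and (8). The remainder formula for Lagrange interpolation, applied to $\lambda\mapsto R(y+\lambda N)$, gives
$$|I_3|\le\frac{2(4\tau)^n\,2^n}{n!}\Big(\frac\ell{100}\Big)^n\le2\Big(\frac{8e}{100}\Big)^n\le2^{1-n}.$$
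If $|y|\ge6\ell$, then $R(y)=0$, and $R(y+\lambda_lN)\ne0$ requires $|N|\ge|y|/4$. Markov's inequality then gives
$$|I_3|\le(4e)^n\Big(\frac{4\ell}{100|y|}\Big)^n\le2^{-n}\frac\ell{|y|}.$$
Since $2^{-n}\ell\le1/\tau$, these two bounds suffice. $\square$

## 4. The cells of a hyperplane arrangement

In this section and the next, $g$ is an arbitrary $T$-term ramp sum with $T\ge d$, and
$$n=2T,\qquad h=d/n,\qquad u(x)=|x|^2/2.$$
We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$.

Choose $s_i(x)=a_i\cdot x-b_i$ with $|a_i|=1$, $1\le i\le n$, so that $g$ is affine on each open cell cut out by the hyperplanes $\{s_i=0\}$. Repetitions are allowed. On a given cell write $g(x)=s_0(x)=a_0\cdot x-b_0$, and let $D$ be the part of the cell where $s_0>0$. The union $A$ of these disjoint open polyhedra equals $\{g>0\}$ up to a null set. Define
$$H(x)=\sum_{i=1}^n\frac{a_ia_i^{\mathsf T}}{s_i(x)^2},$$
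and, on each $D$,
$$G(x)=h^{-2}I+H(x)+\frac{a_0a_0^{\mathsf T}}{s_0(x)^2},\qquad\rho(x)=\big(x\cdot G(x)^{-1}x\big)^{1/2}.$$
The vectors $q_i=G^{-1/2}a_i/s_i$ satisfy
$$\sum_{i=0}^nq_iq_i^{\mathsf T}\preceq I.\tag{11}$$

Our aim is to show that $\rho$ is rarely much smaller than $h^2\sqrt d$. We first count the large eigenvalues of $H$.

**Lemma 4.1.** *Let $1\le m\le d-2$ and $\delta>0$. For every interval $\mathcal I$,*
$$\gamma\{u\in\mathcal I,\ H\text{ has at least }m\text{ eigenvalues greater than }\delta^{-2}\}\le(8en\delta/m)^m|\mathcal I|.$$

**Proof.** Write $\operatorname{vol}(a_S)$ for the volume of the parallelepiped spanned by $(a_i)_{i\in S}$, with value $1$ for $S=\emptyset$. Consider disjoint sets $S,J\subset\{1,\dots,n\}$ with $|S|+|J|=m$ and $\operatorname{vol}(a_{S\cup J})>0$.

For $i\in S$, let $\beta_i$ be the distance from $a_i$ to the span of the $a_j$ with $j\in S$, $j<i$. Let $\Pi$ be the orthogonal projection onto the vectors perpendicular to all $a_i$, $i\in S$. For $j\in J$, let $\beta_j=|\Pi a_j|$. By Hadamard's inequality,
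$$\operatorname{vol}(a_{S\cup J})=\kappa_{S,J}\prod_{i\in S\cup J}\beta_i,\qquad\kappa_{S,J}=\operatorname{vol}\big((\Pi a_j/\beta_j)_{j\in J}\big)\le1.$$
Set
$$Y_{S,J}(x)=\kappa_{S,J}\prod_{i\in S\cup J}\min\Big(1,\frac{\delta^2\beta_i^2}{s_i(x)^2}\Big).$$

We claim that $\sum_{S,J}Y_{S,J}(x)\ge1$ whenever $H(x)$ has $m$ eigenvalues greater than $\delta^{-2}$. Put $w_i=\delta a_i/s_i(x)$, and choose $S$ to maximize $\operatorname{vol}(w_S)$ among sets of size at most $m$. Deleting an index cannot increase this volume, so $|s_i|\le\delta\beta_i$ for $i\in S$. If $|S|=m$, then $Y_{S,\emptyset}=1$.

If $|S|<m$, adding an index cannot increase the volume either, so $|\Pi w_j|\le1$ for all $j$. By interlacing, $\delta^2\Pi H\Pi$ has at least $m-|S|$ eigenvalues greater than $1$. The Cauchy–Binet formula therefore gives
$$1\le\sum_{|J|=m-|S|}\operatorname{vol}(\Pi w_J)^2=\sum_J\kappa_{S,J}^2\prod_{j\in J}|\Pi w_j|^2\le\sum_JY_{S,J},$$
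where terms of zero volume are omitted. This proves the claim.

Under $\gamma$, the density of $(s_i)_{i\in S\cup J}$ is at most $1/\operatorname{vol}(a_{S\cup J})$. Given these variables, $u$ is a translate of a gamma variable of shape $(d-m)/2\ge1$, whose density is at most $1$. Since $\int\min(1,b^2/s^2)\,ds=4b$, we get
$$\int_{\{u\in\mathcal I\}}Y_{S,J}\,d\gamma\le(4\delta)^m|\mathcal I|.$$
There are at most $2^m\binom nm\le(2en/m)^m$ pairs $(S,J)$. $\square$

**Lemma 4.2.** *Let $d\ge3$ and $0<\theta\le1$. For every interval $\mathcal I$ of length $h^2d$,*
$$\gamma\{x\in A:\ u\in\mathcal I,\ \rho\le\theta h^2\sqrt d\}\le(C_4\theta)^{d/12}h^2,$$
*where $C_4\ge1$ is an absolute constant.*

**Proof.** Take $m=\lfloor d/2\rfloor\ge d/3$ and $\delta=\theta^{1/4}h$. The event in Lemma 4.1 then has measure at most $C^d\theta^{d/12}h^2$. Let $Z$ be the part of our set outside that event. On $Z$, the matrix $H+a_0a_0^{\mathsf T}/s_0^2$ has at most $m$ eigenvalues greater than $\delta^{-2}$. Hence at least $d/2$ eigenvalues of $G$ are at most $2\delta^{-2}$.

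Fix a polyhedron $D$. For $x\in D$ consider the symmetric convex body
$$M_x=\{z:\ z\cdot G(x)z\le d,\ \ |a_i\cdot z|\le|s_i(x)|\text{ for }0\le i\le n\}.$$
By (11) and Lemma A.3,
$$\mu(M_x)\ge(2e)^{-d}\det G(x)^{-1/2}.\tag{12}$$
If $x'\in x+\frac12M_x$, then $s_i(x')/s_i(x)\in[\frac12,\frac32]$ for every $i$. Therefore
$$x'\in D,\qquad\tfrac12M_x\subset M_{x'}\subset\tfrac32M_x.\tag{13}$$
Also, for $x\in Z\cap D$ and $z\in M_x$,
$$|x\cdot z|\le\rho(x)\sqrt d\le\theta h^2d,\qquad|z|^2\le h^2d.\tag{14}$$

Suppose that $x\in Z\cap D$, $z\in\frac12M_x$, and $x'=x+z\in Z$. By (13), we may apply (14) at both points:
$$|z|^2=x'\cdot z-x\cdot z\le2\theta h^2d.$$
So $z$ lies in the ellipsoid $\{z\cdot(G(x)+(\theta h^2)^{-1}I)z\le3d\}$. Adding $(\theta h^2)^{-1}I$ increases every eigenvalue of $G(x)$, and multiplies at least $d/2$ of them by at least $\theta^{-1/2}/2$. Comparing with (12), we obtain
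$$\mu\big(Z\cap(x+\tfrac12M_x)\big)\le C^d\theta^{d/8}\mu(M_x).\tag{15}$$

Choose a maximal family of points $x_j\in Z\cap D$ for which the sets $x_j+\frac1{10}M_{x_j}$ are disjoint. It is countable. For any $x\in Z\cap D$, the set $x+\frac1{10}M_x$ meets some $x_j+\frac1{10}M_{x_j}$. Then $M_x\subset3M_{x_j}$ by (13), and so $x\in x_j+\frac12M_{x_j}$.

By (14), $|u-u(x_j)|\le2h^2d$ on $x_j+M_{x_j}$. In particular, the Gaussian density varies there by a factor of at most $e^{4d}$. Let $\mathcal I'$ be the interval concentric with $\mathcal I$ and five times as long. Then (15) gives
$$\gamma(Z\cap D)\le C^d\theta^{d/8}\sum_j\gamma\big(x_j+\tfrac1{10}M_{x_j}\big)\le C^d\theta^{d/8}\,\gamma\big(D\cap\{u\in\mathcal I'\}\big).$$
Summing over $D$ and using $\gamma\{u\in\mathcal I'\}\le5h^2d$ completes the proof. $\square$

## 5. A correlation bound

Let $\tau\ge12$, $k=\lfloor\tau/12\rfloor$ and $\operatorname{sinc}z=(\sin z)/z$. Our test function is
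$$\Psi(x)=\psi\big(u(x)-d/2\big),\qquad\psi(z)=e^{-2i\tau z}\operatorname{sinc}^2\Big(\frac{\tau z}4\Big)\operatorname{sinc}^k\Big(\frac{\tau z}{2k}\Big).$$
We have $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$. Hence, for real $s$ and $b\ge0$,
$$|\psi(s-ib)|\le\frac{Ce^{-\tau b}}{(1+\tau|s|)^2},\qquad\text{and}\qquad|\psi(s)|\le\frac{Ce^{-\tau/12}}{(1+\tau|s|)^2}\ \text{ if }|s|\ge\tfrac12.\tag{16}$$
Moreover, $\psi(s)=\mathbb Ee^{-i\tau\xi s}$ for a random variable $\xi$ with values in $[1,3]$. Inserting a factor $e^{\eta s}$ and letting $\eta\downarrow0$ gives
$$\Big|\int_{-\infty}^0\psi(s)\,ds\Big|=\frac{\mathbb E\,\xi^{-1}}\tau\ge\frac1{3\tau}.\tag{17}$$

**Lemma 5.1.** *For each polyhedron $D$ and $0<t\le\min(\tau/18,1/(4h^2))$,*
$$\Big|\int_D\Psi\,d\gamma\Big|\le Ce^{t^2h^4d}\int_D\frac{e^{-\tau t\rho^2/2}}{(1+\tau|u-d/2|)^2}\,d\gamma.$$

**Proof.** Consider the vector field $v=G^{-1}x$ on $D$, and put $r_i=a_i\cdot v/s_i$. Then
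$$\rho^2=x\cdot v=v\cdot Gv=h^{-2}|v|^2+\sum_{i=0}^nr_i^2.\tag{18}$$
Differentiating $Gv=x$ shows that the Jacobian matrix $v'$ satisfies
$$G^{1/2}v'G^{-1/2}=G^{-1}+2\sum_{i=0}^nr_iq_iq_i^{\mathsf T}.$$
This matrix is symmetric. By (11), the matrix with columns $q_i$ is a contraction, so the sum has Hilbert–Schmidt norm at most $(\sum r_i^2)^{1/2}\le\rho$. Thus $v'$ has real eigenvalues whose squares sum to at most $(h^2\sqrt d+2\rho)^2$. It follows that
$$|\det(I-itv')|\le\exp\big(t^2h^4d+4t^2\rho^2\big).\tag{19}$$

For $z\in\mathbb C^d$ write $u(z)=\frac12\sum z_j^2$, and let $\mathcal F(z)=(2\pi)^{-d/2}\psi(u(z)-d/2)e^{-u(z)}$. This is an entire function, and
$$u(x-itv)=u(x)-\tfrac12t^2|v|^2-it\rho^2.\tag{20}$$
We claim that
$$\int_D\mathcal F(x)\,dx=\int_D\mathcal F(x-itv)\det(I-itv')\,dx.\tag{21}$$

Let $X$ be a smooth vector field with compact support in $D$. The integral
$$\int_D\big[\mathcal F(x+\zeta X)\det(I+\zeta X')-\mathcal F(x)\big]dx$$
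is entire in $\zeta$. It vanishes for small real $\zeta$ by a change of variables, and hence for $\zeta=-it$.

Apply this to $X_j=\chi(L/j)v$, where $\chi$ is the cut-off of Section 3 and
$$L(x)=\Big(1+h^{-2}|x|^2+\sum_{i=0}^n\log^2|s_i(x)|\Big)^{1/2}.$$
The sublevel sets of $L$ are compact in $D$, and near each point $X_j=v$ for large $j$. By Cauchy–Schwarz, $|\nabla L\cdot z|^2\le z\cdot Gz$ for real $z$. So the norm of $G^{1/2}X_j'G^{-1/2}$ is at most $h^2\sqrt d+C\rho$. Since $\rho\le h|x|$, the determinants are bounded by one polynomial in $|x|$. Further, (16), (18) and (20), with $t\chi(L/j)$ in place of $t$, give $|\mathcal F(x-itX_j)|\le Ce^{-u(x)}$. Dominated convergence proves (21).

It remains to estimate the right side of (21). The real shift in (20) satisfies $\frac12\tau t^2|v|^2\le\tau t\rho^2/8$. It therefore changes the factor $(1+\tau|s|)^{-2}$ in (16) by at most $e^{\tau t\rho^2/4}$. It changes $|e^{-u}|$ by at most $e^{t^2\rho^2/2}$. Together with (19) and the factor $e^{-\tau t\rho^2}$ from (16), the total exponent is at most
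$$t^2h^4d+\big(\tfrac92t^2-\tfrac34\tau t\big)\rho^2\le t^2h^4d-\tfrac12\tau t\rho^2.\qquad\square$$

**Lemma 5.2.** *Let $d\ge96$, $T\ge d$, $h=d/(2T)$ and $\tau\ge12$. Every $T$-term ramp sum $g$ satisfies*
$$\Big|\int_{\{g>0\}}\Psi\,d\gamma\Big|\le\frac C{\tau\sqrt d}\,(1+\tau^2h^4)^{-cd}.$$

**Proof.** Put $\lambda=\tau h^2$, $\theta_0=e^{-36}/C_4$, and
$$\theta=\theta_0\min(1,\lambda^{-1/4}),\qquad\kappa=\tfrac1{18}\theta_0^2\min(1,\lambda).$$
Apply Lemma 5.1 with $t=\kappa/h^2$ and sum over $D$.

On the set where $\rho>\theta h^2\sqrt d$, use the fact that $u$ has density at most $C/\sqrt d$. On the remaining set, divide the range of $u$ into intervals of length $h^2d$ and use Lemma 4.2. The suprema of $(1+\tau|u-d/2|)^{-2}$ over these intervals sum to at most $C(1+1/\lambda)$. We obtain
$$\Big|\int_A\Psi\,d\gamma\Big|\le\frac C\tau\,e^{\kappa^2d}\Big[d^{-1/2}e^{-\kappa\lambda\theta^2d/2}+(1+\lambda)(C_4\theta)^{d/12}\Big].$$

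Now $\lambda\theta^2\ge18\kappa$, and $\kappa\lambda\theta^2=\frac1{18}\theta_0^4\min(\lambda^2,\sqrt\lambda)\ge c\log(1+\lambda^2)$. So the first term has the required size. For the second, $\kappa\le1$ and $d\ge96$ give
$$e^{\kappa^2d}(1+\lambda)(C_4\theta)^{d/12}\le2e^{-2d}\max(1,\lambda)^{-d/96}\le2d^{-1/2}(1+\lambda^2)^{-d/192}.\qquad\square$$

In bounded dimension an elementary estimate is enough. Write $\overline F(r)$ for the mean of a function $F$ on the sphere $|x|=r$.

**Lemma 5.3.** *Let $d\ge2$ and $F=\mathbb 1_{\{g>0\}}$, where $g$ is a $T$-term ramp sum. For $0<r<r'$,*
$$|\overline F(r)-\overline F(r')|\le CT\sqrt{1-r/r'}.$$

**Proof.** By averaging over planes through the origin, we may assume $d=2$. Then $g$ is affine on the cells of $2T$ lines, and the circle of radius $r$ meets at most $4T$ cells. For each of these cells, add the zero line of the affine function, if that function is nonconstant.

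If $F(r\xi)\ne F(r'\xi)$ for a unit vector $\xi$, the segment from $r\xi$ to $r'\xi$ meets one of these at most $6T$ lines. A line at distance $b\le r'$ from the origin meets such segments for a set of angles of measure
$$2\arccos(b/r')-2\arccos\min(1,b/r)\le C\sqrt{1-r/r'}.\qquad\square$$

## 6. Approximation bounds for two-layer nets

Recall the quantity $K$ from (3).

**Theorem 6.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $d\ge2$, $T_2\ge C_0d^{5/4}$, $0<\epsilon\le1$ and $\Lambda=e^{C_0K}$. For every $\mathcal S$, every $f$ of finite variation $V_f$ and every $T_1$, some net (1) with $\sum|c_i|\le\Lambda V_f$ satisfies*
$$\|f-f_{T_1,T_2}\|_2\le V_f\Big(\frac\Lambda{\sqrt{T_1}}+\epsilon\Big).$$
*If $T_2\ge C_0d^{5/4}/\epsilon$, the same holds with $\Lambda=1$.*

**Proof.** Let $\tau=C_5/\epsilon^2$, with $C_5\ge1$ chosen below, and put
$$k=\lfloor T_2/(2d)\rfloor-2,\qquad h_0=C_1/k,\qquad L=\lceil h_0\sqrt\tau\,\rceil,\qquad h=h_0/L.$$
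For large $C_0$ we have $k\ge T_2/(4d)$ and $h_0^2\sqrt d\le c_0$. Also $\tau h^2\le1$ and $C_1/h=Lk$. Lemmas 3.1 and 2.1(b) give a $(k+2,\Lambda')$-mixture $F$ that satisfies (7), with
$$\log\Lambda'\le d\log L+Cd\min(1,\tau^2h_0^4)\le Cd\log(1+\tau^2h_0^4)\le C_0K.$$
If $T_2\ge C_0d^{5/4}/\epsilon$ and $C_0$ is large, then $\tau h_0^2\sqrt d\le1$, so that $L=1$ and $\Lambda'=1$.

Under $\mu/\mu(B)$, the variable $y=d-|x|^2$ has density
$$\tfrac12(1-y/d)^{d/2-1}\le e^{|y|/2},\qquad y<d.\tag{22}$$
Let $P$ be any probability measure with $P\le\mu/\mu(B)$. Treating $|y|\le1$ and $|y|>1$ separately in (7), we get
$$\int|F-\mathbb 1_B|^2dP\le C/\tau+C/\tau^2\le\epsilon^2/4$$
for a suitable absolute $C_5$.

Let $\mathcal C$ be the closed convex hull of the functions $\pm\Lambda\phi(g)$, where $g$ runs over $T_2$-term ramp sums. Since $2(k+2)d\le T_2$, Lemma 2.1(a) shows that $\mathcal C$ contains $\pm\Lambda\mathbb 1_A$ for $A\in\mathcal A_{k+2}$. It therefore contains $F$. So $\mathbb 1_B$ is within $\epsilon/2$ of $\mathcal C$ in $L_2(P)$.

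Now let $E$ be an ellipsoid with $\mu(E)\le\mu(\mathcal S)$. An affine map taking $E$ to $B$ preserves the class of ramp sums. It takes the uniform measure on $\mathcal S$ to a measure $P\le\mu/\mu(B)$. Hence $\pm\mathbb 1_E$ is within $\epsilon/2$ of $\mathcal C$ in the norm $\|\cdot\|_2$. Distance to a convex set is a convex function, so the same holds for $f/V_f$. Lemma A.1 completes the proof. $\square$

**Theorem 6.2.** *Let $d\ge2$, $T_2\ge d$, $0<\epsilon\le1$ and $\mathcal S=2^{1/d}B$. If a net (1), with any $T_1$, satisfies $\|\mathbb 1_B-f_{T_1,T_2}\|_2\le\epsilon$, then $\Lambda=\sum|c_i|$ satisfies*
$$\log(2+\Lambda)\ge c\min(K,\epsilon^{-2}).\tag{23}$$
*The same holds for any approximation $F=\int\mathbb 1_{\{g_\xi>0\}}\nu(d\xi)$, where the $g_\xi$ are $T_2$-term ramp sums and $\nu$ has total variation $\Lambda$.*

**Proof.** Since $\phi(g)=\int_0^1\mathbb 1_{\{g>s\}}ds$, it suffices to treat $F$. Note that $|F|\le\Lambda$.

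Suppose first that $d\ge96$. By Stirling's formula, the density $p$ of $u-d/2$ under $\gamma$ satisfies $p(0)\ge c/\sqrt d$ and $p\le C/\sqrt d$. Its logarithmic derivative is bounded on $[-1,1]$, so $|p(s)-p(0)|\le C\sqrt{|s|/d}$ for all $s$. By (16) and (17), there is an absolute $\tau_0\ge12$ such that
$$\Big|\int_B\Psi\,d\gamma\Big|\ge\frac{p(0)}{3\tau}-\frac C{\tau^{3/2}\sqrt d}\ge\frac c{\tau\sqrt d}\qquad(\tau\ge\tau_0).\tag{24}$$

The shell $\Omega=\{|u-d/2|\le\frac12\}$ lies in $\mathcal S$ and takes up at least a quarter of its volume. The Gaussian density varies on $\Omega$ by a factor of at most $e$, and $\gamma(\Omega)\le C/\sqrt d$. Hence $\int_\Omega|\mathbb 1_B-F|^2d\gamma\le C\epsilon^2/\sqrt d$. Cauchy–Schwarz on $\Omega$, and the second bound of (16) off $\Omega$, give
$$\int|\mathbb 1_B-F|\,|\Psi|\,d\gamma\le\frac C{\tau\sqrt d}\big(\epsilon\sqrt\tau+(1+\Lambda)e^{-\tau/12}\big).$$
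Combine this with (24), and bound $\int F\Psi\,d\gamma$ by Lemma 5.2. With $h=d/(2T_2)$, we obtain
$$c\le\epsilon\sqrt\tau+(1+\Lambda)\big[e^{-\tau/12}+(1+\tau^2h^4)^{-cd}\big].$$

Choose $\tau=c_1/\epsilon^2$, with $c_1$ so small that the first term is at most half the left side. If this $\tau$ is less than $\tau_0$, then $\epsilon^{-2}\le C$ and (23) is trivial. Otherwise
$$\log(1+\Lambda)\ge c\min(K,\epsilon^{-2})-C.$$
Since $\log(2+\Lambda)\ge\log2$, this implies (23).

Suppose now that $2\le d<96$. Let $\delta=c_2T_2^{-2}(1+\Lambda)^{-2}$, with $c_2$ small. Then $(1+\delta)B\subset\mathcal S$. By Lemma 5.3, $\overline F(r)$ varies by at most $\frac12$ for $|r/\sqrt d-1|\le\delta$. So $\overline F$ differs from $\mathbb 1_B$ by at least $\frac14$ throughout either the inner or the outer half of this shell. Jensen's inequality gives $\epsilon^2\ge c\delta$. Therefore $d/(T_2\epsilon)\le C(1+\Lambda)$, and $K\le C\log(2+\Lambda)$. $\square$

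Let $\Lambda^*(d,T_2,\epsilon)$ be the infimum of the numbers $\Lambda$ with the following property. For every $\mathcal S$ and every $f$ of finite variation, some net (1), with $T_1$ arbitrary, has $\sum|c_i|\le\Lambda V_f$ and error at most $\epsilon V_f$.

**Corollary 6.1.** *Let $d\ge2$ and $0<\epsilon\le1$. If $T_2\ge C_0d^{3/2}$, or more generally if $T_2\ge C_0d^{5/4}$ and $K\le\epsilon^{-2}$, then*
$$c(1+K)\le\log\big(2+\Lambda^*(d,T_2,\epsilon)\big)\le C(1+K).$$

**Proof.** The inequality $\log(1+z^2)\le z$ for $z\ge0$ gives $K\le d^3/(T_2\epsilon)^2$, so the first hypothesis implies the second. Apply Theorem 6.1 with $\epsilon/2$ and large $T_1$. Then apply Theorem 6.2, noting that $\mathbb 1_B$ has variation $1$. $\square$

## 7. Other approximation results

We first solve for the error that a given weight budget allows.

**Corollary 7.1.** *Let $d\ge2$ and $T_1,T_2\ge1$.*

*(a) For every $\mathcal S$ and every $f$ of finite variation, some net with $\sum|c_i|\le V_f$ satisfies*
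$$\|f-f_{T_1,T_2}\|_2\le V_f\Big(\frac1{\sqrt{T_1}}+\frac{C_0d^{5/4}}{T_2}\Big).$$

*(b) If $\mathcal S=2^{1/d}B$ and $2\le\Lambda\le e^d$, every net with $\sum|c_i|\le\Lambda$ satisfies*
$$\|\mathbb 1_B-f_{T_1,T_2}\|_2\ge c\min\Big(\frac1{(\log\Lambda)^{1/2}},\ \frac{d^{5/4}}{T_2(\log\Lambda)^{1/4}}\Big).$$

**Proof.** (a) Take $\epsilon=C_0d^{5/4}/T_2$ in Theorem 6.1. If this exceeds $1$, use the zero net.

(b) The case $T_2<d$ follows from the case $T_2=d$, so assume $T_2\ge d$. We may also assume that the error $\epsilon$ is at most $1$. By (23), either $\epsilon^{-2}\le C\log\Lambda$ or $K\le C\log\Lambda\le Cd$. In the second case,
$$\Big(\frac d{T_2\epsilon}\Big)^4=e^{K/d}-1\le\frac{C\log\Lambda}d.\qquad\square$$

Thus, for the weights used in [4] and $T_2\ge d^{5/4}$, the best possible second term in (2) has order $d^{5/4}/T_2$. For $T_2\ge d^{3/2}$, outer weights of total size polynomial in $d$ gain at most a factor of order $(\log d)^{1/4}$.

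The bound $Cd^2/\sqrt T$ of [4, Lemma 5.1], on the relative volume error of a single level set, also has a sharp form.

**Corollary 7.2.** *For $d\ge2$ and $T\ge1$, with the infimum taken over $T$-term ramp sums,*
$$\inf_g\frac{\mu(B\triangle\{g>0\})}{\mu(B)}\asymp\min\Big(1,\frac{d^{5/2}}{T^2}\Big).$$

**Proof.** Theorem 6.2 applies to $\mathbb 1_{\{g>0\}}$, so the argument for Corollary 7.1(b) gives the lower bound.

For the upper bound, use the empty set if $T<C_0d^{5/4}$. Otherwise take $h=h_0$ as in the proof of Theorem 6.1, with $T_2=T$. Lemma 2.2 and (22) give
$$\mathbb E\,\frac{\mu(B\triangle\{g_1>0\})}{\mu(B)}\le C\int e^{-|y|/(100\sigma)+|y|/2}\,dy\le C\sigma\le\frac{Cd^{5/2}}{T^2}.$$
Fix a realization that satisfies this bound, and take the ramp sums $g^{(m)}$ of Lemma 2.1(a). The value $g^{(m)}(x)/m$ is an average of values of $g_1$ within distance $\sqrt d/m$ of $x$. Hence the sets $\{g^{(m)}>0\}$ lie in $3B$, and dominated convergence applies. $\square$

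Three questions are left open. We have not determined $\Lambda^*$ when $T_2<C_0d^{5/4}$, or when $K>\epsilon^{-2}$, which requires $T_2<d^{3/2}$. We do not claim that the term $\Lambda/\sqrt{T_1}$ is optimal. Finally, Theorem 6.2 bounds $T_1$ from below only when the individual weights $c_i$ are bounded.

## Appendix

The first lemma is Maurey's sampling argument; see [2, Lemma 1].

**Lemma A.1.** *Suppose $F$ lies in the closed convex hull of a set of Hilbert space elements of norm at most $\Lambda$. For every $T_1\ge1$ and $\eta>0$, some convex combination of $T_1$ of these elements is within $\Lambda/\sqrt{T_1}+\eta$ of $F$.*

**Lemma A.2.** *If $\Phi\in C^3(\mathbb R^3)$ is supported in $[-3,3]^3$, then $\Phi(\zeta)=\int\mathbb 1_{\{\xi\cdot\zeta>s\}}\,\nu(d\xi,ds)$ for all $\zeta$, where $\nu$ has total variation at most $C\|\Phi\|_{C^3}$.*

**Proof.** Let $\mathcal R\Phi(\xi,s)$ be the integral of $\Phi$ over the plane $\{\xi\cdot\zeta=s\}$. Radon's inversion formula [14, Section II.2] states that
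$$\Phi(\zeta)=-\frac1{8\pi^2}\int_{S^2}\partial_s^2\mathcal R\Phi(\xi,\xi\cdot\zeta)\,d\xi.$$
Take $\nu=-(8\pi^2)^{-1}\partial_s^3\mathcal R\Phi\,d\xi\,ds$, which is supported where $|s|\le6$. $\square$

**Lemma A.3.** *If $d\ge2$ and $\sum_iq_iq_i^{\mathsf T}\preceq I$, then $M=\{z:|z|^2\le d,\ |q_i\cdot z|\le1\text{ for all }i\}$ has volume at least $(2e)^{-d}$.*

**Proof.** By Šidák's inequality [21], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. We have $|q_i|\le1$ and $\sum|q_i|^2\le d$, so Chebyshev's inequality gives
$$\gamma\{|q_i\cdot z|\le2\text{ for all }i\}\ge\prod_i\big(1-|q_i|^2/4\big)\ge e^{-d/3}.$$
Also $\gamma\{|z|^2>4d\}\le(4e^{-3})^{d/2}\le e^{-4d/5}$. Hence $\mu(2M)\ge\gamma(2M)\ge e^{-d/3}-e^{-4d/5}\ge e^{-d}$. $\square$
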